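# A short proof of the Macula–Rykov–Yekhanin theorem on two-stage group testing for complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $d$ positive $k$-subsets, called complexes, are drawn uniformly from a population of $t$ elements, and that a test reveals whether a pool contains one of them. Macula, Rykov and Yekhanin gave a two-stage algorithm for this problem, built from random rows and an $\alpha$-almost $k$-disjunct matrix. Their main theorem says that it finds at least $\alpha d\Phi$ complexes on average, where $\Phi$ is the probability that some random row contains a given complex and no other. We prove this theorem by a short symmetry argument that uses no conditional probability and no correlation inequality. We also show that the explicit lower bound on $\Phi$ published with the theorem is false in general, and we give a valid replacement.

## 1. Searching for positive complexes

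In some screening experiments a response is caused by several objects acting together. The experimenter tests pools of objects and tries to infer which combinations are responsible. This problem, group testing for complexes, goes back to Torney [8]. This note gives a simpler proof of the main result of Macula, Rykov and Yekhanin [6, Theorem 1]. Section 6 compares the two proofs and discusses related work.

We write $[t]=\{1,\dots,t\}$ for the population and call its $k$-element subsets *$k$-sets*. An unknown list $\Gamma=(S_1,\dots,S_d)$ of $k$-sets is to be found, and its members are the *complexes*. A *pool* is a subset of $[t]$. It is *positive* when some complex lies inside it. We identify a row of a binary matrix having $t$ columns with the set of positions of its 1s. The intersection of an empty family of subsets of $[t]$ is $[t]$.

Sections 2 and 3 restate the construction of [6] in terms of sets. Section 4 proves the theorem, with its original hypotheses and conclusion. Section 5 treats the separate question of estimating $\Phi$ and is not used in that proof.

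## 2. Almost disjunct matrices and random rows

Let $\Omega$ be an $n\times t$ binary matrix with rows $W_1,\dots,W_n$.

**Definition 1.** A $k$-set $S$ is *closed* if
$$S=\bigcap\{W_j : S\subseteq W_j\}.$$
For $0<\alpha\le 1$, the matrix $\Omega$ is the *complement of an $\alpha$-almost $k$-disjunct matrix* if at least $\alpha\binom tk$ of the $k$-sets are closed.

This agrees with [6, Definition 3]. Indeed, let $A$ be obtained from $\Omega$ by interchanging 0s and 1s. The Boolean sum of the columns of $A$ indexed by $S$ vanishes in row $j$ exactly when $S\subseteq W_j$. So it covers column $v$ exactly when $v$ belongs to all such $W_j$. Thus $S$ is closed if and only if this sum covers no column with index outside $S$.

**Definition 2.** Let $0<p<1$. The *random rows* $R_1,\dots,R_m$ are formed by putting each element of $[t]$ in each row with probability $p$, all choices being independent.

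The complexes are drawn uniformly from the $k$-sets, independently of the random rows. In [6] they are drawn without replacement, although the calculations there treat the draws as independent. We allow either model.

**Definition 3.** The row $R_i$ *separates* $S_\ell$ if $\ell$ is the only index with $S_\ell\subseteq R_i$. A complex is *separated* if some random row separates it. We let $\Phi$ be the probability that $S_\ell$ is separated.

This probability does not depend on $\ell$. It is the quantity $\Phi(\ell_0,d,p)$ of [6]. A set repeated in $\Gamma$ is never separated, so in either model the expected number of $k$-sets that are separated complexes is $d\Phi$.

## 3. The pools and the decoder

**Algorithm 1** [6]. In the first stage, test the $mn$ pools $R_i\cap W_j$. For each $i$, form
$$C_i=\bigcap\{W_j : R_i\cap W_j\text{ is positive}\}.$$
In the second stage, test every $C_i$ that has exactly $k$ elements, and report those that are positive.

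Equivalently, $C_i$ indexes the columns of $\Omega$ that lie above the outcome vector of the pools $R_i\cap W_1,\dots,R_i\cap W_n$. This is the description used in [6]. A positive $k$-set is a complex, so every report is correct.

**Example 1.** Suppose that $t>k$ and that the complexes are distinct. Let $\Omega$ be the complement of the identity matrix, so that $W_j=[t]\setminus\{j\}$. Every $k$-set is closed, and we may take $\alpha=1$. The pool $R_i\cap W_j$ is positive exactly when some complex inside $R_i$ omits $j$. Hence $C_i$ is the intersection of the complexes inside $R_i$, and it has $k$ elements if and only if there is exactly one such complex. The algorithm therefore reports precisely the separated complexes.

## 4. Analysis by symmetry

**Theorem 1** [6]. *Let the $d$ complexes be drawn as in Section 2, and let $\Omega$ be the complement of an $\alpha$-almost $k$-disjunct matrix. Algorithm 1 makes $mn$ first stage tests and at most $m$ confirmatory tests, and the expected number of complexes it identifies is at least $\alpha d\Phi$.*

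**Proof.** The numbers of tests can be read off from the algorithm. If $R_i$ separates a complex $S$, then $R_i\cap W_j$ is positive exactly when $S\subseteq W_j$. If $S$ is also closed, this gives $C_i=S$, so $S$ is identified.

Permuting $[t]$ preserves the joint distribution of the complexes and the random rows, and separation does not involve $\Omega$. Hence every $k$-set has the same probability of being a separated complex. These $\binom tk$ probabilities add up to $d\Phi$. The closed $k$-sets account for at least a fraction $\alpha$ of the terms, so they contribute at least $\alpha d\Phi$. $\square$

By Example 1, equality can hold.

## 5. Bounds on the separation probability

Numerical applications of Theorem 1 require an estimate of $\Phi$. Put
$$g(x)=1-(1-x)^m,\qquad f(y)=\binom{t-k}{y}\binom{k}{k-y}\binom tk^{-1},\qquad \beta=\sum_{y=1}^k f(y)(1-p^y).$$
Lemma 1 of [6] asserts that
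$$\Phi\ \ge\ g\big(p^k\beta^{d-1}\big).\tag{1}$$
This is false in general. So is the variant of Theorem 1 in which $\Phi$ is replaced by the right side of (1).

**Example 2.** Take $t=9$, $k=d=2$ and $p=1/2$, and draw without replacement. Then
$$\beta=\frac{14}{36}\cdot\frac12+\frac{21}{36}\cdot\frac34=\frac{91}{144},$$
so (1) claims that $1-\Phi\le(485/576)^m$. With probability $14/35=2/5$, the two complexes share an element. For any such pair, each row separates $S_1$ with probability $1/8$. Since $(504/485)^{24}>5/2$, we obtain for every $m\ge24$
$$1-\Phi\ \ge\ \frac25\left(\frac78\right)^m=\frac25\left(\frac{504}{576}\right)^m>\left(\frac{485}{576}\right)^m.$$
For the matrix of Example 1 the expected number identified is exactly $2\Phi$, which refutes the variant too. With independent draws $\Phi$ is multiplied by $35/36$, so (1) fails in that model as well.

The error arises because all $m$ rows face the same complexes. Their successes are independent only after $\Gamma$ is fixed, so $g$ must be applied before averaging over $\Gamma$. The next lemma does this.

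**Lemma 1.** *Let $T_\ell=S_\ell\setminus S_1$ and $Q=p^k\prod_{\ell=2}^d(1-p^{|T_\ell|})$. In either model, $\Phi\ge \mathbb E\,g(Q)$.*

**Proof.** Fix $\Gamma$ and let $R$ be one random row. Let $E_\ell$ be the event that $R$ contains none of $T_2,\dots,T_\ell$, with $E_1$ the certain event. If $E_{\ell-1}$ holds and $E_\ell$ fails, then $T_\ell\subseteq R$, and $R\cup T_\ell$ contains none of $T_2,\dots,T_{\ell-1}$. These last two events depend on disjoint sets of coordinates, and the second implies $E_{\ell-1}$. Thus
$$\Pr(E_{\ell-1})-\Pr(E_\ell)\le p^{|T_\ell|}\Pr(E_{\ell-1}),$$
and so $\Pr(E_d)\ge\prod_{\ell=2}^d(1-p^{|T_\ell|})$.

The row $R$ separates $S_1$ exactly when the independent events $S_1\subseteq R$ and $E_d$ both occur. This has probability at least $Q$. Hence one of the $m$ independent rows separates $S_1$ with probability at least $g(Q)$. Now average over $\Gamma$. $\square$

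**Corollary 1.** *Let $q=p^k(1-p^k)^{d-1}$. In either model,*
$$\Phi\ \ge\ \Big(1-\frac{(d-1)k}{t}\Big)\,g(q).\tag{2}$$
*With independent draws, we also have*
$$\Phi\ \ge\ \Big(\frac{\beta}{1-p^k}\Big)^{d-1}g(q).\tag{3}$$

**Proof.** The function $g$ is concave on $[0,1]$ with $g(0)=0$, and $0\le Q\le q$. So $g(Q)\ge (Q/q)\,g(q)$, and Lemma 1 gives
$$\Phi\ \ge\ g(q)\;\mathbb E\prod_{\ell=2}^d z_\ell,\qquad\text{where } z_\ell=\frac{1-p^{|T_\ell|}}{1-p^k}\in[0,1].$$
With independent draws and any fixed $S_1$, the sizes $|T_\ell|$ are independent with distribution $f$. This proves (3).

Concavity of $y\mapsto1-p^y$ gives $z_\ell\ge|T_\ell|/k$, whence
$$\prod_{\ell=2}^d z_\ell\ \ge\ 1-\sum_{\ell=2}^d(1-z_\ell)\ \ge\ 1-\frac1k\sum_{\ell=2}^d|S_\ell\cap S_1|.$$
With independent draws, $|S_\ell\cap S_1|$ has mean $k^2/t$. Excluding the case $S_\ell=S_1$ can only lower this mean. This proves (2). $\square$

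Since $\beta\le1-p^k$, inequality (2) shows that (1) becomes true when its right side is multiplied by $1-(d-1)k/t$. For $m=1$ and independent draws, (3) is exactly (1).

**Example 3.** In [6, Example 2] the parameters are $t=343$, $k=4$, $d=5$, $m=25$ and $p=0.67$, and the matrix is stated to have $\alpha=0.918$. The claimed expectation of at least $4.01$ complexes can be recovered without (1).

Of the $566{,}685{,}734$ four-element sets other than $S_1$, the numbers having $4$, $3$ and $2$ elements outside $S_1$ are $540{,}597{,}876$, $25{,}742{,}756$ and $343{,}746$, respectively. Drawing without replacement gives the following values, all rounded down.

| Sizes of $T_2,\dots,T_5$, in any order | Probability | $g(Q)$ |
|---|---|---|
| 4, 4, 4, 4 | 0.8281 | 0.8819 |
| 4, 4, 4, 3 | 0.1577 | 0.8444 |
| 4, 4, 3, 3 | 0.0112 | 0.8024 |
| 4, 4, 4, 2 | 0.0021 | 0.7665 |

By Lemma 1, these four cases already give $\Phi>0.874$. With $\alpha=0.918$, Theorem 1 gives an expectation greater than $0.918\cdot5\cdot0.874>4.01$.

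## 6. Remarks

The design, the algorithm and the statement of Theorem 1 are due to Macula, Rykov and Yekhanin [6], whose proof is the only earlier one that we know. The first paragraph of our proof is their decoding observation (their Proposition 1 and the discussion before it). It becomes immediate once the decoder and the disjunctness condition are both written as intersections of rows.

The proofs differ in the probabilistic step. The proof in [6] sums over the random complexes and invokes its Corollary 1 and Lemma 1. The corollary assigns success probability $\alpha$ to a complex already known to be separated. This requires the complex to remain uniform after conditioning on separation, a point not argued there. The lemma uses a correlation estimate and the distribution of the overlaps. We sum over the fixed $k$-sets instead. Closedness is then not random, and a standard symmetry argument makes all the terms equal. No conditioning has to be justified, and no estimate of $\Phi$ is needed.

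The argument uses nothing about $\Gamma$ except that it is independent of the rows and that its distribution is invariant under permutations of $[t]$. For any random family of $k$-sets with these two properties, the expected number identified is therefore at least $\alpha$ times the expected number separated.

The bound on $\Pr(E_d)$ in our Lemma 1 is a special case of Harris's inequality [4], and it also appears in the proof of [6, Lemma 1]. We reproved it for completeness. Our correction is to the order of averaging.

Disjunct matrices and decoding by covering go back to Kautz and Singleton [5]. Our closed sets are the $(k,1)$-good sets of the complementary matrix in the terminology of [3]. An earlier two-stage method for complexes appears in [7]. The plan of isolating one complex and then decoding it by classical group testing recurs in later work, with a deterministic isolating matrix in [2] and with random rows in [1]. The inner decoders in those two papers succeed on every set of the permitted size, so the factor $\alpha$ does not arise there.
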